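\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1.2in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\SX}{\mathbb{S}_X}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\RL}[1]{\mathcal{R}_{L,#1}}
\newcommand{\RLp}{\mathcal{R}'_{L,6}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ux}{\underline{x}}
\newcommand{\ua}{\underline{\alpha}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{restr}{Restriction}
\newtheorem*{restrp}{Restriction 6$'$}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[An elementary proof of identification with limited variation]
{An elementary proof of identification in the linear random coefficients
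model when regressors have limited variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the theorem of Gaillac and Gautier on
identification in the linear random coefficients model, with finitely or
infinitely many regressors. Three arguments cover its seven restrictions.
They use neither quasi-analytic classes nor a sharp form of the
Cram\'er--Wold theorem. The proof also shows that the intercept can be
arbitrary when the law of the slopes is determined by its moments and the
support of the regressors has an interior point. An example shows that a
normalization made in the original proof for infinitely many regressors has
to be part of the hypotheses.
\end{abstract}

\maketitle

\section{Introduction}

In a linear model with random coefficients and exogenous regressors, each
value of the regressors reveals one projection of the law of the
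coefficients. When the regressors vary little, few projections are seen, and
the law has to be restricted. One can impose independence of the coefficients
(see \cite{BH}), a compact support (see \cite{BM}), or determinacy by moments
(see \cite{Masten}). Related questions are studied as refinements of the
Cram\'er--Wold theorem (see, \emph{e.g.}, \cite{BMR,CHB,CFR}). Theorem~1 of
Gaillac and Gautier \cite{GG} gives seven pairs of conditions on the support
and on the law which yield identification, and a converse to one of them.

The contribution of this paper is a simpler proof of that theorem. The proof
in \cite{GG} goes case by case and has two substantial inputs. The first is
the assertion that Fourier transforms of determinate measures span a
quasi-analytic class, combined with an argument of \cite{BMR} on the zeros of
functions in such classes. The second is the Cram\'er--Wold theorem for
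Hilbert spaces in \cite[Theorem~4.1]{CFR}. We replace the first by
Lemma~\ref{lem}, which follows in a few lines from the definition of
determinacy. We replace the second by counting the roots of a polynomial in
one variable. Only textbook measure theory and the closed graph theorem
remain. This also closes two gaps. The assertion is false for nonnegative
measures on the line (see Section~\ref{s:span}), and \cite[Theorem~4.1]{CFR}
requires a Carleman condition which is not assumed in \cite{GG}.

Several ideas are borrowed. The perturbation in Lemma~\ref{lem} is the one
behind the theorem of Naimark and Douglas on extreme solutions of moment
problems (see \cite{BC,Douglas}) and behind Stieltjes classes (see
\cite{Stoyanov}). Viewing the moments of projections as polynomials is
classical, and so is applying a differential operator to a bump function for
the converse (see \cite{BMR,CFR,GG}, and \cite[Section~2.1]{Ch} for a recent
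account). Slicing a Gaussian measure with Fubini's theorem comes from
\cite{CFR}, and the fact that zero sets of polynomials are Gaussian null is
known (see, \emph{e.g.}, \cite[Section~1.3]{AKSS}). For restrictions 1, 3, 4
and 7 and for the converse, the reasoning is that of \cite{GG}, merged and
shortened. The method changes for restrictions 2, 5 and 6, which are those
where the two inputs were used.

Section~\ref{s:prel} sets the notation and states the lemma.
Section~\ref{s:lin} states the theorem and the restrictions. In the appendix,
Section~\ref{s:compl} contains two counterexamples and Section~\ref{s:proofs}
the whole proof. The proof does not use the counterexamples.

\section{Preliminaries}\label{s:prel}

We write $\N$ for the positive integers, $\N_0=\N\cup\{0\}$, and
$[p]=\{1,\dots,p\}$. For a closed set $\Omega\subseteq\R^d$, $\M^*(\Omega)$
(resp.\ $\M_c^*(\Omega)$) is the set of nonnegative (resp.\ complex) measures
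carried by $\Omega$ whose absolute moments are all finite. An element is
\emph{determinate} if no other element of the same set has the same moments.
The determinate elements form $\cP(\Omega)$ (resp.\ $\cP_c(\Omega)$). A
compactly supported element of $\M^*(\Omega)$ is determinate: its even
moments confine any competitor to a cube, where polynomials are dense in the
continuous functions.

The total variation of $\nu$ is $|\nu|$ and its Fourier transform is
$\F[\nu](z)=\int e^{i\ip{b}{z}}d\nu(b)$. A smooth function $f$ is \emph{flat}
at $z$ if $f$ and all its derivatives vanish at $z$. If $f$ vanishes on a set
$S$, it is flat at the interior points of $S$. In dimension one it is also
flat at every accumulation point $z$ of $S$, since otherwise
$f(z+h)=ch^m+o(h^m)$ for some $c\ne0$ and $m\in\N_0$.

\begin{lemma}\label{lem}
Let $\nu\in\M_c^*(\Omega)$ be such that $\F[\nu]$ is flat at some point. Then
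$\nu=0$ in each of the following cases:
\begin{enumerate}[\textup{(}a\textup{)}]
\item $|\nu|\le\mu$ for some $\mu\in\cP(\Omega)$;
\item $\cP_c(\Omega)$ is nonempty.
\end{enumerate}
\end{lemma}

The model is
\begin{equation}\label{model}
Y=\alpha+\ip{\beta}{X},\qquad \Gamma=(\alpha,\beta)\text{ independent of }X.
\end{equation}
Here $\beta$ and $X$ take values in $\R^p$, or in $\ell_2(\N)$, in which case
we write $p=\infty$. The support of $X$ is $\SX$, the law of a random vector
$V$ is $\PP_V$, and
\[
U=\{(t,tx):\ t\in\R,\ x\in\SX\}.
\]
Two laws $\PP_\Gamma$ and $\PP_\Gamma^*$ are \emph{observationally
equivalent} if $\ip{\Gamma}{u}$ has the same law under both for all $u\in U$.
With $\sigma=\PP_\Gamma-\PP_\Gamma^*$, this reads
\begin{equation}\label{equiv}
\F[\sigma]=0\quad\text{on }U.
\end{equation}
A restriction is a condition on $\SX$ together with a class $\cP$ of
probability laws for $\Gamma$. Identification holds if observationally
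equivalent members of $\cP$ are equal.

\section{The linear random coefficients model}\label{s:lin}

The restrictions $\RL{1},\dots,\RL{7}$ are recalled below with the numbering
of \cite{GG}. The variant $\RLp$ is an addition.

\begin{theorem}\label{main}
In model \eqref{model} with $p<\infty$, identification holds under each
$\RL{j}$, $j\in\{1,2,3,6,7\}$, and under $\RLp$. With $p=\infty$, it holds
under $\RL{4}$ and under $\RL{5}$. It fails if $\RL{3}$ \textup{(i)} fails
and $\cP$ is given by $\RL{3}$ \textup{(ii)} for a set $\Omega$ with nonempty
interior.
\end{theorem}

\begin{remark}
We have written out three conventions which appear in \cite{GG} only through
the proofs. The theorem is false without any one of them.
\begin{enumerate}[(1)]
\item In the last statement $\Omega$ has an interior point. The proof in
\cite{GG} uses $[-1,1]^{p+1}\subseteq\Omega$. If $\Omega$ is a singleton,
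identification always holds.
\item The Gaussian measure in $\RL{5}$ is nondegenerate, as in \cite{CFR}.
Otherwise the Dirac mass at $0$ would qualify whatever $\SX$ is.
\item In $\RL{4}$, determinacy is imposed after the origin of the regressors
has been moved to $\ux$. The proof in \cite{GG} starts by setting $\ux=0$.
Proposition~\ref{counter} shows that determinacy before this change of origin
is not enough.
\end{enumerate}
\end{remark}

\subsection{Independent coefficients and finitely many values of the regressors}
Fix closed sets $\Omega_0,\dots,\Omega_p\subseteq\R$.

\begin{restr}[$\RL{1}$]
\textup{(i)} $\SX$ contains $0$ and the columns $x(1),\dots,x(p)$ of an
invertible upper triangular matrix. \textup{(ii)} $\cP$ consists of the laws
with independent coordinates and $\PP_{\beta_k}\in\cP(\Omega_k)$ for all
$k\in[p]$.
\end{restr}

\begin{restr}[$\RL{2}$]
\textup{(i)} $\SX$ is as in $\RL{1}$. \textup{(ii)} $\cP$ consists of the laws
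with independent coordinates, $\PP_\alpha\in\cP(\Omega_0)$, and
$\PP_{\beta_k}\in\cP(\Omega_k)$ for all $k\in[p-1]$.
\end{restr}

Both lead to successive deconvolutions. Under $\RL{2}$ the last slope is
unrestricted, so one needs to know that the characteristic function of a
determinate law cannot vanish on an interval. This is Lemma~\ref{lem}~(a)
with $\nu=\mu$.

\subsection{Supports on which no nonzero polynomial vanishes}
A subset of $\R^n$ is \emph{Zariski dense} if the only real polynomial
vanishing on it is $0$. Fix a closed set $\Omega\subseteq\R^{p+1}$.

\begin{restr}[$\RL{3}$]
\textup{(i)} $\SX$ is Zariski dense. \textup{(ii)} $\cP$ consists of the laws
in $\cP(\Omega)$.
\end{restr}

Supports containing a ball are treated in \cite[Lemma~2]{Masten}, and
finitely many moments are identified from finite supports in \cite{HH}. In
the next two restrictions $p=\infty$, and $(e_j)_{j\in\N_0}$ is the canonical
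basis of $\ell_2(\N_0)$.

\begin{restr}[$\RL{4}$]
There are $n_0\in\N$ and $\ux\in\ell_2(\N)$ such that, for all $n\ge n_0$:
\textup{(i)} the set
$S_n=\{(x_1,\dots,x_n):\ x\in\SX,\ x_j=\ux_j\text{ for all }j>n\}$ is Zariski
dense; \textup{(ii)} under every member of $\cP$, the law of
$(\ua,\beta_1,\dots,\beta_n)$ belongs to $\cP(\R^{n+1})$, where
$\ua=\alpha+\ip{\beta}{\ux}$.
\end{restr}

\begin{restr}[$\RL{5}$]
\textup{(i)} $U$ has positive measure for some Gaussian measure on
$\ell_2(\N_0)$ with injective covariance operator. \textup{(ii)} $\cP$
consists of the laws whose projection onto
$\mathrm{Span}(e_0,\dots,e_{n-1},f)$ is determinate for all $n\in\N$ and all
nonzero $f\in\ell_2(\N_0)$.
\end{restr}

By $\RL{5}$ (ii), each $\ip{\Gamma}{f}$ has moments of all orders. The norm
of $\Gamma$ is not required to have any.

\subsection{Unrestricted intercept}
Now $p<\infty$ and $\Omega\subseteq\R^p$ is closed. For $t\in\R$, let
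$\PP_{\beta,t}$ be the complex measure
$B\mapsto\int_{\R\times B}e^{ita}d\PP_\Gamma(a,b)$.

\begin{restr}[$\RL{6}$]
\textup{(i)} $\SX$ has an interior point, or $p=1$ and $\SX$ has an
accumulation point in $\R$. \textup{(ii)} Every member of $\cP$ satisfies
$\PP_{\beta,t}\in\cP_c(\Omega)$ for all $t\neq0$.
\end{restr}

Determinacy among complex measures is demanding. For instance $\cP_c(\R^p)$
is empty, because a Schwartz function whose Fourier transform is zero near
the origin has all its moments equal to zero. For this reason we also cover
the following variant, which allows Gaussian or exponential slopes.

\begin{restrp}[$\RLp$]
\textup{(i)} $\SX$ is as in $\RL{6}$. \textup{(ii)} Every member of $\cP$
satisfies $\PP_\beta\in\cP(\Omega)$.
\end{restrp}

For the last restriction fix, for each $k\in[p]$, a closed set
$\Omega_k\subseteq\R$, a family $\mathcal{H}_k$ of nonnegative measurable
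functions, and bounds $M_k(h)$ for $h\in\mathcal{H}_k$. Let
$C_k\subseteq C^\infty(\R)$ contain the Fourier transforms of the members of
\[
\cP_{c,k}=\Big\{\nu\in\M_c^*(\Omega_k):\ \int h\,d|\nu|\le2M_k(h)
\text{ for all }h\in\mathcal{H}_k\Big\}.
\]

\begin{restr}[$\RL{7}$]
$\SX$ contains a product $\prod_{k=1}^pV_k$ and, for all $k\in[p]$:
\textup{(i)} for every $t\ne0$, a function in $C_k$ which vanishes on $tV_k$
vanishes on $\R$; \textup{(ii)} every member of $\cP$ satisfies
$\PP_{\beta_k}\in\M^*(\Omega_k)$ and $\int h\,d\PP_{\beta_k}\le M_k(h)$ for
all $h\in\mathcal{H}_k$.
\end{restr}

Examples, some with discrete sets $V_k$, are in \cite[Section~3.3]{GG}.

\section*{\bf Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theproposition}{A.\arabic{proposition}}
\renewcommand{\theremark}{A.\arabic{remark}}
\setcounter{subsection}{0}
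\setcounter{equation}{0}
\setcounter{remark}{0}

\subsection{Complements}\label{s:compl}

\subsubsection{The span of $\F[\cP(\R)]$ is not quasi-analytic}\label{s:span}
Let $\mu\in\M^*(\R)$ be a probability. Choose integers $1=R_1<R_2<\cdots$
such that $\int_{|x|>R_{k+1}}x^{2m}d\mu\le1$ for all $m\le kR_k$. Let
$A_0=[-1,1]$ and $A_k=\{R_k<|x|\le R_{k+1}\}$. Split $\mu$ into its
restrictions to $\bigcup_{k\text{ even}}A_k$ and $\bigcup_{k\text{ odd}}A_k$.
For $k\ge1$, the part which omits $A_k$ has moments $s_{2m}\le(2R_k)^{2m}$
for $1\le m\le kR_k$, hence $\sum_{m\ge1}s_{2m}^{-1/(2m)}\ge k/2$. So this
series diverges for both parts, and both are determinate by Carleman's
criterion. The span of $\F[\cP(\R)]$ therefore contains $\F[\mu]$. This
function can have compact support, as for the density $\rho$ below.

\subsubsection{The origin of the regressors matters in $\RL{4}$}

\begin{proposition}\label{counter}
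Identification can fail if $\ua$ is replaced by $\alpha$ in $\RL{4}$
\textup{(ii)}.
\end{proposition}

\begin{proof}[\bf Proof of Proposition \ref{counter}]
\emph{Kernels.} Let $k$ be a real Schwartz function with $\F[k]=1$ on
$[-1,1]$. For $j\in\N$ and $a\in[0,1]$, let $k_j(y)=2^{-j}k(2^{-j}y)$,
$r_j(y)=\int_0^1|k_j'(y-v)|dv$, $\epsilon_j=\int r_j=2^{-j}\|k'\|_{L^1}$, and
\[
\kappa_{j,a}=\frac{\delta_a+\big(k_j(y)-k_j(y-a)+r_j(y)\big)dy}{1+\epsilon_j}.
\]
The function in parentheses lies between $0$ and $2r_j$. So $\kappa_{j,a}$ is
a probability, each of its absolute moments is bounded uniformly in $a$, and
its only atom is $a$, with mass at least $1-\epsilon_j$. For $|s|\le2^{-j}$,
$\F[\kappa_{j,a}](s)$ equals $\psi_j(s)=(1+\F[r_j](s))/(1+\epsilon_j)$, which
does not depend on $a$.

\emph{The two laws.} Let $\rho$ be an even Schwartz probability density with
$\F[\rho]$ supported in $[-1,1]$. A normalized square of the Fourier
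transform of an even real bump function on $[-1/2,1/2]$ will do. Let
$W_0,\xi_1,\xi_2,\dots$ be independent with density $\rho$, and let
$\iota:\Z^2\to\N$ be injective. Fix $\theta\in\{0,1\}$ and set $a_1=\theta$.
For $j=1,2,\dots$, draw $W_j$ from $\kappa_{j,a_j}$ conditionally on all the
variables already defined, and set
\[
N_j=\iota\big(\lfloor W_0+\xi_j\rfloor,\lfloor W_j\rfloor\big),\qquad
a_{j+1}=\sum_{l=1}^j2^{-(N_1+\dots+N_l)}.
\]
Define $\alpha=\lim_ja_j\in[0,1]$, $\beta_j=j(W_{j-1}-W_j)$, and $\ux_j=1/j$.
By the Borel--Cantelli lemma, almost surely $W_j=a_j$ for all large $j$. Then
$|\beta_j|\le j2^{1-j}$ for large $j$, so $\beta\in\ell_2(\N)$, and
$\ua=W_0$. As $\ua-\beta_1=W_1$ has law $\kappa_{1,\theta}$, the two values
of $\theta$ give different laws of $\Gamma$.

\emph{Determinacy.} The vector $(\alpha,\beta_1,\dots,\beta_n)$ has moments
of all orders. The nonterminating binary expansion of $\alpha$ reveals every
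$N_j$. So $\alpha$ determines each $\lfloor W_j\rfloor$, $j\ge1$, and also
$\limsup_mm^{-1}\sum_{j\le m}\lfloor W_0+\xi_j\rfloor$, which lies in
$[W_0-1,W_0]$ by the law of large numbers. Hence the law of
$(\beta_1,\dots,\beta_n)$ given $\alpha$ is almost surely compactly
supported. We conclude by the fibre argument of \cite{PS}. A law with the same
moments has the same first marginal, since $\alpha$ is bounded. By density of
the polynomials in $C([0,1])$, it almost surely has the same conditional
moments given $\alpha$. It therefore has the same conditional laws.

\emph{Equivalence.} Let $\Phi_n$ be the characteristic function of
$(W_0,\dots,W_n)$. We show by induction that $\Phi_n(s)$ does not depend on
$\theta$ when
\begin{equation}\label{cone}
|s_j|\le2^{-j}|s_0|/j\quad\text{for all }j\in[n].
\end{equation}
This is clear for $n=0$. Let $n\ge1$. If $|s_0|\le n$, then $|s_n|\le2^{-n}$
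and $\Phi_n(s)=\psi_n(s_n)\Phi_{n-1}(s_0,\dots,s_{n-1})$. Suppose that
$|s_0|>n$. The law of $(W_1,\dots,W_n)$ given $W_0,\xi_1,\xi_2,\dots$ depends
only on $(W_0+\xi_j)_{j<n}$. Thus, for some bounded measurable $g$,
\[
\Phi_n(s)=\int_{\R^{n-1}}g(y)\Big(\int_\R e^{is_0w}\rho(w)
\prod_{j=1}^{n-1}\rho(y_j-w)\,dw\Big)dy.
\]
The inner integral is zero, because the Fourier transform of the product of
these $n$ translates of $\rho$ is supported in $[-n,n]$. This ends the
induction.

Let the $X_j$ be independent, with $jX_j-1$ uniform on $[-\eta_j,\eta_j]$ and
$\eta_j=2^{-j}/(4j)$. Each $S_n$ is a box with nonempty interior, so $\RL{4}$
(i) holds. Let $x\in\SX$ be such that $w_j=jx_j-1$ is zero for $j>n$. Then
\[
\alpha+\ip{\beta}{x}=(1+w_1)W_0+\sum_{j=1}^n(w_{j+1}-w_j)W_j.
\]
Since $1+w_1\ge1/2$ and $|w_{j+1}-w_j|\le2\eta_j$, every multiple of this
vector of coefficients satisfies \eqref{cone}. So the law of
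$\alpha+\ip{\beta}{x}$ does not depend on $\theta$. Such points $x$ are dense
in $\SX$, and the conclusion extends to $\SX$ by continuity.
\end{proof}

\subsection{Proofs}\label{s:proofs}

\begin{proof}[\bf Proof of Lemma \ref{lem}]
Flatness at $z$ means that all the moments of
$d\tau(b)=e^{i\ip{b}{z}}d\nu(b)$ vanish. In case (a), $|\tau|\le\mu$. So
$\mu+\operatorname{Re}\tau$ and $\mu+\operatorname{Im}\tau$ belong to
$\M^*(\Omega)$ and have the moments of $\mu$, hence both equal $\mu$. In case
(b), take $\mu\in\cP_c(\Omega)$. Then $\mu+\tau\in\M_c^*(\Omega)$ has the
moments of $\mu$, hence equals $\mu$. In both cases $\tau=0$, so $\nu=0$.
\end{proof}

In the next three proofs, $\PP_\Gamma$ and $\PP_\Gamma^*$ are observationally
equivalent members of $\cP$, and we show that
$\sigma=\PP_\Gamma-\PP_\Gamma^*$ is zero.

\begin{proof}[\bf Proof of Theorem \ref{main} under $\RL{1}$ and $\RL{2}$]
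Let $\varphi_0,\dots,\varphi_p$ and $\varphi_0^*,\dots,\varphi_p^*$ be the
characteristic functions of $\alpha,\beta_1,\dots,\beta_p$ under the two
laws. By independence, it is enough to show that they agree. Taking $x=0$ in
\eqref{equiv} gives $\varphi_0=\varphi_0^*$. Assume that
$\varphi_j=\varphi_j^*$ for $j<k$. Taking $x=x(k)$ gives, for all $t\in\R$,
\[
g(t)\,(\varphi_k-\varphi_k^*)\big(tx(k)_k\big)=0,\qquad\text{where }
g(t)=\varphi_0(t)\prod_{j=1}^{k-1}\varphi_j\big(tx(k)_j\big)
\]
and $x(k)_k\neq0$. As $g(0)=1$, we have $\varphi_k=\varphi_k^*$ near $0$. If
the two laws of $\beta_k$ are restricted to $\cP(\Omega_k)$, they thus have
the same moments and are equal.

The only other case is $k=p$ under $\RL{2}$. There
$\varphi_0,\dots,\varphi_{p-1}$ come from determinate laws. By
Lemma~\ref{lem}~(a) with $\nu=\mu$, each is nonzero on a dense open set. So
is $g$, a factor with $x(p)_j=0$ being equal to $1$. Hence
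$\varphi_p=\varphi_p^*$ by continuity.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main} under $\RL{3}$, $\RL{4}$, and $\RL{5}$]
Under $\RL{3}$ or $\RL{5}$, for each $m\in\N$, the function
\[
Q_m(u)=\int\ip{\gamma}{u}^m\,d\sigma(\gamma)
\]
is defined everywhere and vanishes on $U$.

Under $\RL{3}$, the polynomial $x\mapsto Q_m(1,x)$ vanishes on $\SX$, so it
is zero. Up to multinomial factors, its coefficients are the moments of
$\sigma$ of order $m$. Determinacy gives $\sigma=0$.

Under $\RL{4}$, we have
$\alpha+\ip{\beta}{x}=\ua+\sum_{j\le n}\beta_j(x_j-\ux_j)$ whenever
$x_j=\ux_j$ for all $j>n$. The previous case, applied to a translate of
$S_n$, identifies the law of $(\ua,\beta_1,\dots,\beta_n)$ for all
$n\ge n_0$. The coordinates generate the Borel $\sigma$-field of $\ell_2$, so
this identifies the law of $(\ua,\beta)$, hence that of $\Gamma$.

Under $\RL{5}$, the linear map $u\mapsto\ip{\cdot}{u}$ from $\ell_2(\N_0)$ to
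$L^m(\PP_\Gamma+\PP_\Gamma^*)$ has a closed graph, because $u_n\to u$ implies
pointwise convergence of the images. It is thus bounded, and $Q_m$ is
continuous. Let $G$ have the Gaussian law in (i), with covariance operator
$K$, so that $Q_m(G)=0$ with positive probability. For $a\ne0$, write
\[
G=G'+\xi Ka,\qquad \xi=\ip{a}{G}/\ip{a}{Ka}.
\]
The variables $G'$ and $\xi$ are jointly Gaussian and uncorrelated, hence
independent, and $\xi$ has no atom. By Fubini's theorem there is a value $v$
of $G'$ for which the polynomial $s\mapsto Q_m(v+sKa)$ has infinitely many
roots. Its coefficient of $s^m$, which is $Q_m(Ka)$, is then zero. The range
of the injective self-adjoint operator $K$ is dense, so $Q_m=0$ everywhere.
Thus $(\alpha,\beta_1,\dots,\beta_n)$ has the same moments under both laws.
By (ii) with $f=e_n$ it has the same law. This holds for all $n$, so
$\sigma=0$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main} under $\RL{6}$, $\RLp$, and $\RL{7}$]
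Let $\sigma_t=\PP_{\beta,t}-\PP_{\beta,t}^*$. By \eqref{equiv}, the function
$\F[\sigma_t]=\F[\sigma](t,\cdot)$ vanishes on $t\SX$. As $\F[\sigma]$ is
continuous, it is enough to show that $\F[\sigma_t]=0$ for all $t\ne0$.

Under $\RL{6}$ or $\RLp$, let $x_0$ be the point given by (i). We have
$\sigma_t\in\M_c^*(\Omega)$, so $\F[\sigma_t]$ is smooth, and it is flat at
$tx_0$. Under $\RL{6}$, Lemma~\ref{lem}~(b) concludes. Under $\RLp$, flatness
reads
\[
\int b^{m}e^{it(a+\ip{b}{x_0})}\,d\sigma(a,b)=0
\quad\text{for all }m\in\N_0^p\text{ and }t\ne0.
\]
Let $t\to0$. By dominated convergence $\PP_\beta$ and $\PP_\beta^*$ have the
same moments, so they are equal. Then $|\sigma_t/2|\le\PP_\beta^*$, and
Lemma~\ref{lem}~(a) concludes.

Under $\RL{7}$, fix $k\in[p]$ and real numbers $z_j$, $j\ne k$. The function
$z_k\mapsto\F[\sigma](t,z)$ is the Fourier transform of the image $\nu$ of
$\exp(ita+i\sum_{j\ne k}z_jb_j)\,d\sigma(a,b)$ by $(a,b)\mapsto b_k$. Since
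$|\nu|\le\PP_{\beta_k}+\PP_{\beta_k}^*$, we have $\nu\in\cP_{c,k}$. So this
function vanishes on $\R$ if it vanishes on $tV_k$. Starting from
$\prod_ktV_k$, where $\F[\sigma_t]$ vanishes, we can thus replace the factors
by $\R$ one at a time.
\end{proof}

\begin{proof}[\bf Proof of the last statement of Theorem \ref{main}]
Some nonzero real polynomial vanishes on $\SX$, and its degree $d$ is at
least $1$ because $\SX\neq\emptyset$. Its homogenization $Q$ vanishes on $U$.
Let $q$ be a smooth probability density with compact support in $\Omega$, and
let $h=Q(\partial)q$. Then $\F[h]=(-i)^dQ\,\F[q]$ vanishes on $U$, which
contains $0$. It is not identically zero, since $\F[q]\ne0$ near $0$. So the
positive and negative parts of $h$ have the same mass $c>0$. The densities
$h^+/c$ and $h^-/c$ define distinct laws which satisfy \eqref{equiv}. They
have compact support in $\Omega$, so they belong to $\cP(\Omega)$.
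\end{proof}

\begin{remark}
One can keep $\alpha$ instead of $\ua$ in $\RL{4}$ (ii), for any $\ux$, if
every $\ip{\Gamma}{u}$ has moments of all orders under the members of $\cP$.
Indeed, $Q_m$ is then continuous, as under $\RL{5}$. By $\RL{4}$ (i),
$Q_m(1,x)=0$ whenever $x-\ux$ has finitely many nonzero terms. Density and
homogeneity give $Q_m=0$, and one concludes as under $\RL{5}$.
\end{remark}

\end{document}
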